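# Sufficient Canonical Correlation Analysis by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis (S-CCA), introduced by Guo, Ding, Liu and Xue, reduces two random vectors while retaining their conditional means, and then applies canonical correlation analysis (CCA). Its main theorem says that, for linear regressions, the reduction changes neither the optimal correlation nor the optimal directions. In this paper, we prove the theorem from one observation: projecting two variates onto the reduced variables preserves their covariance and cannot increase their variances. The proof uses no inverse covariance matrix and no optimality condition, and it also covers the later canonical pairs. We further show that the linearity property used in the proof is necessary for preserving all positively correlated pairs.**

***Index Terms*—Canonical correlation analysis, sufficient dimension reduction, conditional expectation, orthogonal projection.**

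## I. Introduction

Canonical correlation analysis (CCA) [1] looks for the most strongly correlated linear functions of two random vectors. Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ have zero means and positive definite covariance matrices. The first pair of directions solves

$$\rho=\max_{a\ne0,\ b\ne0}\ \mathrm{Corr}(a^T\mathbf x,\ b^T\mathbf y). \tag{1}$$

To limit overfitting, Guo et al. [2] proposed sufficient CCA (S-CCA), which solves this problem after a sufficient dimension reduction of both vectors. Their main result [2, Theorem 1] is that nothing is lost at the population level. We know of no other published proof of that statement. The arguments closest to it fall into three groups.

The first is elimination, used in [2]. One direction is removed from (1) by the Cauchy–Schwarz inequality. The matrix in the resulting quotient is rewritten as a second moment of a conditional expectation, reduced, and converted back. The removed direction is recovered from the equality case, and the procedure is then repeated for the other vector.

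The second relies on the eigenvector equations of CCA, which place the canonical directions in the column spaces of the regression coefficient matrices. This classical relation underlies work on redundant variables [3], on linear modeling of CCA [4] and on simultaneous envelopes [5]. It also yields the theorem, once those equations have been derived.

The third concerns maximal correlation, in which arbitrary functions replace linear ones. There the optimal functions are known to depend only on sufficient statistics; see Xu and Zheng [6]. Kinjo and Ohkubo [7, Appendix D] derive this from the self-consistency equations for the optimizers.

In this paper, we avoid characterizing the optimizers at all. We show directly that projection improves every positively correlated pair that is not already reduced. The idea of keeping a moment fixed while lowering a variance is that of the Rao–Blackwell theorem [8], used here with least-squares projection. The geometric view of CCA is also standard [9]. Our contribution is the resulting proof, together with a clarification of the hypotheses.

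Section II formulates S-CCA, and Section III gives the proof. Section IV examines the hypotheses and is not needed for the proof. Section V concludes.

## II. Sufficient canonical correlation analysis

Let $B_1\in\mathbb R^{p\times d_1}$ and $B_2\in\mathbb R^{q\times d_2}$ have orthonormal columns, and let $r\le\min\{d_1,d_2\}$ be the number of canonical pairs sought. S-CCA requires

$$E(\mathbf y\mid\mathbf x)=E(\mathbf y\mid B_1^T\mathbf x), \tag{2}$$

$$E(B_1^T\mathbf x\mid\mathbf y)=E(B_1^T\mathbf x\mid B_2^T\mathbf y), \tag{3}$$

and solves

$$\rho_0=\max_{c\ne0,\ e\ne0}\ \mathrm{Corr}(c^TB_1^T\mathbf x,\ e^TB_2^T\mathbf y). \tag{4}$$

We read (2) and (3) as identities between regression functions, as they are in the Gaussian model of [2]. Thus, when $E(\mathbf y\mid\mathbf x)=A\mathbf x$, equation (2) says that $A\xi$ depends on $\xi\in\mathbb R^p$ only through $B_1^T\xi$. Identities that hold only almost surely are treated in Section IV.

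For zero-mean random variables, write $\langle u,v\rangle=E(uv)$ and $\|u\|^2=E(u^2)$. Define

$$U=\{a^T\mathbf x:a\in\mathbb R^p\},\qquad U_0=\{c^TB_1^T\mathbf x:c\in\mathbb R^{d_1}\},$$

$$V=\{b^T\mathbf y:b\in\mathbb R^q\},\qquad V_0=\{e^TB_2^T\mathbf y:e\in\mathbb R^{d_2}\}.$$

Problems (1) and (4) maximize the same quotient $\langle u,v\rangle/(\|u\|\|v\|)$ over pairs of nonzero variates in $U\times V$ and in its subset $U_0\times V_0$, respectively. The maxima exist by compactness of the unit spheres. Since $u$ can be replaced by $-u$, we have $0\le\rho_0\le\rho$. Each variate determines its direction, because the covariance matrices are positive definite.

## III. Theoretical analysis by projection

We first prove the theorem of Guo et al., and then extend it to the later canonical pairs.

**Theorem 1.** *Suppose that*

*1) $B_1$ and $B_2$ satisfy (2) and (3), and*

*2) $E(\mathbf y\mid\mathbf x)$ is linear in $\mathbf x$, and $E(\mathbf x\mid\mathbf y)$ is linear in $\mathbf y$.*

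*Then $\rho_0=\rho$, and $(B_1c,B_2e)$ solves (1) whenever $(c,e)$ solves (4). If $\rho>0$, every solution of (1) arises in this way. If $\rho=0$, all pairs are optimal in both problems.*

*Proof.* Write $E(\mathbf y\mid\mathbf x)=A\mathbf x$. The points $\xi$ and $B_1B_1^T\xi$ have the same image under $B_1^T$, so (2) gives $A=AB_1B_1^T$. The same reasoning applies to the linear function in (3). Hence

$$E(v\mid\mathbf x)\in U_0\ \text{ for } v\in V,\qquad E(u\mid\mathbf y)\in V_0\ \text{ for } u\in U_0. \tag{5}$$

Given $u\in U$ and $v\in V$, let $u'$ and $v'$ be their orthogonal projections onto $U_0$ and $V_0$. By conditioning and (5),

$$\langle u-u',v\rangle=\langle u-u',E(v\mid\mathbf x)\rangle=0,\qquad
\langle u',v-v'\rangle=\langle E(u'\mid\mathbf y),v-v'\rangle=0. \tag{6}$$

Adding these equations gives

$$\langle u,v\rangle=\langle u',v'\rangle. \tag{7}$$

An orthogonal projection strictly shortens every vector that it moves. So if $\langle u,v\rangle>0$ and $(u,v)\notin U_0\times V_0$, then $u'$ and $v'$ are nonzero by (7), and their correlation is strictly larger than that of $u$ and $v$.

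If $\rho>0$, every maximizer over $U\times V$ therefore lies in $U_0\times V_0$, and the two problems have the same value and the same maximizers. If $\rho=0$, changing the sign of $u$ shows that all correlations vanish. □

The $k$th canonical pair maximizes the same quotient subject to $\langle u,u_j\rangle=\langle v,v_j\rangle=0$ for the earlier pairs $(u_j,v_j)$, $j<k$. Projection respects these constraints, which gives the following extension.

**Corollary 1.** *Under the conditions of Theorem 1, any first $r$ pairs of S-CCA variates are first $r$ pairs of CCA variates. The converse holds whenever the $r$ correlations are positive.*

*Proof.* Suppose inductively that the first $k-1$ pairs are common to the two problems, so that they lie in $U_0\times V_0$. The $k$th reduced problem is feasible since $k\le\min\{d_1,d_2\}$. For $j<k$ we have $\langle u',u_j\rangle=\langle u,u_j\rangle$ and $\langle v',v_j\rangle=\langle v,v_j\rangle$. Thus the projection of a feasible pair with positive correlation is feasible, and the argument after (7) applies to the $k$th problems. □

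Exchanging $\mathbf x$ and $\mathbf y$ shows that reducing them in the opposite order also reproduces CCA. This is the reciprocity in [2, Corollary 1].

## IV. Scope of the hypotheses

After its first paragraph, the proof uses only (5). This property says that the two regressions in (2) and (3) are linear in the *reduced* vectors. The proof in [2] uses it too, when it applies its equation (10) to $B_1^T\mathbf x$ and when it writes its equations (12) and (13).

In this section, we assume conditions 1) and 2) only almost surely. We show that (5) still follows for data with densities, that the theorem can fail without (5), and that (5) is necessary for preserving all positively correlated pairs.

### A. Data with densities

**Proposition 1.** *If $\mathbf x$ and $\mathbf y$ each have a Lebesgue density, then the almost sure versions of conditions 1) and 2) imply (5). Hence the conclusions of Theorem 1 and Corollary 1 hold.*

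*Proof.* We have $A\mathbf x=g(B_1^T\mathbf x)$ almost surely for a Borel function $g$. The set $S=\{\xi:A\xi=g(B_1^T\xi)\}$ has probability one, and so has positive Lebesgue measure.

Suppose that $B_1^Th=0$ but $Ah\ne0$. Then each line parallel to $h$ meets $S$ at most once, so $S$ is null by Fubini's theorem, a contradiction. Thus $A$ vanishes on $\ker B_1^T$, that is, $A=AB_1B_1^T$. The same argument applies to (3). □

### B. A discrete counterexample

Let $t$ be uniform on $\{-1,0,1\}$, let $w=t^2-2/3$, and let $s$ be an independent uniform sign. Put

$$\mathbf x=(t,w)^T,\qquad \mathbf y=(w,s)^T,\qquad B_1=B_2=(1,0)^T.$$

The covariance matrices are $\mathrm{diag}(2/3,2/9)$ and $\mathrm{diag}(2/9,1)$. Both regressions are linear:

$$E(\mathbf y\mid\mathbf x)=(w,0)^T,\qquad E(\mathbf x\mid\mathbf y)=(0,w)^T.$$

Equation (2) holds almost surely because $t$ determines $\mathbf x$. Equation (3) holds because both sides vanish. Nevertheless $\rho=1$, since $w$ is a coordinate of both vectors, while $\rho_0=|\mathrm{Corr}(t,w)|=0$.

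Here $w$ is linear in $\mathbf x$ and is a function of $B_1^T\mathbf x$, but it is not linear in $B_1^T\mathbf x$. So the theorem is false for arbitrary distributions if the identities are only almost sure and linearity is required only in the unreduced vectors.

### C. Necessity

We use the classical canonical form [1], [9]: the successive canonical pairs extend to orthonormal bases $u_1,\dots,u_p$ of $U$ and $v_1,\dots,v_q$ of $V$ such that, for some $m$, $\langle u_i,v_j\rangle$ is positive when $i=j\le m$ and zero otherwise.

**Proposition 2.** *Assume condition 2) almost surely. If $(u_i,v_i)\in U_0\times V_0$ for all $i\le m$, then (5) holds.*

*Proof.* For $v\in V$, condition 2) places $E(v\mid\mathbf x)$ in $U$. Its coefficient along $u_i$ is $\langle v,u_i\rangle$, which vanishes for $i>m$. Hence $E(v\mid\mathbf x)\in U_0$. Symmetrically, $E(u\mid\mathbf y)\in V_0$ for every $u\in U$. □

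### D. Nonlinear regressions

Condition 2) can also be replaced by the usual linearity condition of sufficient dimension reduction: $E(\mathbf x\mid B_1^T\mathbf x)$ is linear in $B_1^T\mathbf x$, and $E(\mathbf y\mid B_2^T\mathbf y)$ is linear in $B_2^T\mathbf y$.

In that case $u'=E(u\mid B_1^T\mathbf x)$. So $u-u'$ is orthogonal to every square-integrable function of $B_1^T\mathbf x$, and $E(v\mid\mathbf x)$ is such a function by (2). Likewise $v-v'$ is orthogonal to $E(u'\mid\mathbf y)$ by (3). Thus (6) holds, and the rest of the proof is unchanged. This is the CCA counterpart of the known fact that, under the linearity condition, the least-squares direction lies in the central mean subspace [10].

## V. Conclusions

We have proved the main theorem of S-CCA using only conditioning and orthogonal projection. Projection keeps the numerator of the correlation and shrinks its denominator, which settles the optimal value and both directions together. The same argument handles the later pairs. For linear regressions, it applies whenever the reduction retains all positively correlated canonical pairs. The finite-sample bound in [2, Theorem 2] is a separate claim, which is neither used nor proved here.
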